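# Least Order of Smooth Time-Invariant Velocity-free Attitude Synchronization at an Inertia-Independent Rate on Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity-free synchronization law of Afshari, Boughellaba and Tayebi uses three auxiliary states for each of $N$ rigid bodies. We ask how many states a $C^1$ time-invariant controller needs to make one fixed set of equilibria locally exponentially stable, at a rate common to all inertias below a given bound. If each torque uses only the auxiliary states of its own agent, $3N$ states are necessary, so that law has optimal order. If states may be shared, even by the whole network, $3\alpha$ are necessary, where $\alpha$ is the independence number of the communication graph. Conversely, on any connected undirected graph partitioned into cliques, one three-dimensional auxiliary system per clique gives such a rate, together with almost-global asymptotic stability. The least order is therefore exactly $3\alpha$ on trees and all other connected perfect graphs, with or without a leader.

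## I. Introduction

A network of rigid bodies without gyroscopes must obtain its damping from the internal dynamics of its controller. The order of the controller is thus a basic cost of velocity-free synchronization.

For one body, damping can be produced by a passive filter [2] or an auxiliary quaternion [3], and the auxiliary system can be driven directly by vector measurements [4]. This approach was extended to networks in [5], and later to hybrid schemes with global guarantees [6], [7]. Afshari, Boughellaba and Tayebi [1] obtained almost-global leaderless and leader–follower synchronization on trees from vector measurements alone. All these schemes use at least three states per body.

It is also known that damping can propagate through couplings. Ortega, Loría, Kelly and Praly [8] used this for output feedback of Euler–Lagrange systems. The closest network result is that of Koerts, Bürger, van der Schaft and De Persis [9]. They characterized the sets of damped nodes that make a linear mass–spring network converge for all parameter values. On a path, one damped end is enough. Their result concerns a fixed passive architecture and gives no rate. Henrion and Overton [10] studied the best rate of fixed-order controllers for a known two-mass system. We know of no earlier lower bound on the order needed for an inertia-independent rate in a network.

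This paper proves such a bound for $C^1$ time-invariant controllers whose target equilibria do not depend on the inertias. No passivity or symmetry is assumed. It then attains the bound on perfect graphs by damping a virtual attitude of each clique, which for two agents is $R_2R_1^\top R_2$. On a tree, the $3N$ states of [1] can be reduced by exactly three per edge of a maximum matching, and hence never by more than half. On a complete graph, three states suffice for every $N$.

## II. Preliminaries

### A. Communication Graph

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$, $N\ge2$, with neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. A vertex set is *independent* if no two of its members are adjacent, and a *clique* if every two are. Let $\alpha(\mathcal G)$ be the largest size of an independent set. Let $\bar\chi(\mathcal G)$ be the least number of cliques that partition the vertices.

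One always has $\alpha\le\bar\chi$. Equality holds for perfect graphs [11], which include bipartite and chordal graphs. For a bipartite graph, König's theorem gives $\alpha=\bar\chi=N-\nu$, where $\nu$ is the size of a maximum matching.

### B. Notation and Attitude Representation

Attitudes are matrices in $SO(3)$, and $x^\times y=x\times y$. The gradient of a function $\Phi$ with respect to a rotation $R$ is defined by
$$x^\top\nabla_R\Phi=\tfrac{d}{dt}\Phi(Re^{tx^\times})\big|_{t=0}.$$
State spaces are regarded as submanifolds of a Euclidean space. A compact set $\Gamma$ of equilibria is *exponentially stable with rate* $\rho>0$ if there is a constant $c$ such that all solutions starting near $\Gamma$ satisfy
$$\operatorname{dist}(x(t),\Gamma)\le ce^{-\rho t}\operatorname{dist}(x(0),\Gamma),\qquad t\ge0.$$
It is *almost globally asymptotically stable* if it is stable and attracts all initial states outside a set of measure zero.

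## III. Problem Formulation

### A. Rigid-Body Dynamics and Vector Measurements

Agent $i$ obeys
$$\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i,\tag{1}$$
and measures $b_i^\ell=R_i^\top a_\ell$ for known constant unit vectors $a_1,\dots,a_m$.

**Assumption 1.** The vectors $a_1$ and $a_2$ are not collinear.

**Assumption 2.** The graph $\mathcal G$ is connected.

Since
$$R_i^\top=[\,b_i^1\ \ b_i^2\ \ b_i^1\times b_i^2\,]\,[\,a_1\ \ a_2\ \ a_1\times a_2\,]^{-1},$$
we may write controllers as functions of the attitudes.

As in [1], choose weights $c_\ell>0$ such that $W=\operatorname{tr}(M)I-M\succ0$ has distinct eigenvalues $w_1<w_2<w_3$, where $M=\sum_\ell c_\ell a_\ell a_\ell^\top$. Put $\Psi(X)=\operatorname{tr}(M(I-X))$. Then
$$\Psi(R_iR_j^\top)=\tfrac12\sum_\ell c_\ell\|b_i^\ell-b_j^\ell\|^2,\qquad \Psi(e^{x^\times})=\tfrac12x^\top Wx+O(\|x\|^3).\tag{2}$$
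On unit quaternions, $\Psi$ is a quadratic form with distinct eigenvalues $0,2w_1,2w_2,2w_3$. It therefore has four critical points on $SO(3)$, all nondegenerate. One is the minimum $I$. The others are half-turns, at which the Hessian has a negative eigenvalue.

### B. Controllers and Guaranteed Rates

A *controller of order $d$* has the form
$$\dot z=\beta(z,R_1,\dots,R_N),\qquad \tau_i=\tau_i\big(z,R_i,(R_j)_{j\in\mathcal N_i}\big).\tag{3}$$
Here $z$ lies in a $d$-dimensional manifold, and the maps are $C^1$ and independent of the inertias. The state $z$ may be centralized, which only strengthens the lower bound. The controller is *private* if $z=(z_1,\dots,z_N)$ and each $\tau_i$ depends on $z$ only through $z_i$. The law of [1] is private and has order $3N$.

Write $J=\operatorname{diag}(J_1,\dots,J_N)$. Fix $\bar J>0$, and let $\mathcal J$ be the set of inertias with $0\prec J\preceq\bar JI$. The equilibria of (1), (3) do not depend on $J$. A nonempty compact set $\Gamma$ of equilibria has *guaranteed rate* $\rho$ if it is exponentially stable with rate $\rho$ for every $J\in\mathcal J$. The constant $c$ and the neighborhood may depend on $J$.

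**Problem 1 (Leaderless synchronization).** Find the least order of a controller that gives a guaranteed rate to a set $\Gamma$ whose attitude configurations are exactly those with $R_1=\dots=R_N$.

**Problem 2 (Leader–follower synchronization).** Do the same for the configuration $R_1=\dots=R_N=R_d$, where the constant reference $R_d$ is supplied to agent 1.

## IV. Preliminary Results

The first two lemmas are versions of standard facts on linearization and invariant cones. In both, $f$ is a vector field and $\mathcal A$ is its Jacobian.

**Lemma 1.** Let $\Gamma$ be a compact set of equilibria.

(i) If $f$ is $C^1$ and $\Gamma$ is exponentially stable with rate $\rho$, then at each point of $\Gamma$ one has $\ker\mathcal A^2=\ker\mathcal A$, and all nonzero eigenvalues satisfy $\operatorname{Re}s\le-\rho$.

(ii) Let $f$ be smooth and $\Gamma$ a submanifold. Suppose that at each $x\in\Gamma$ one has $\ker\mathcal A^2=\ker\mathcal A=T_x\Gamma$, and all nonzero eigenvalues satisfy $\operatorname{Re}s<-\rho$. Then $\Gamma$ is exponentially stable with rate $\rho$.

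*Proof.* (i) Fix $x_*\in\Gamma$. Since $f$ is locally Lipschitz and vanishes on $\Gamma$, solutions starting near $x_*$ satisfy $\|f(x(t))\|\le c'e^{-\rho t}\|x(0)-x_*\|$. Differentiating at $x_*$ gives $\|\mathcal Ae^{t\mathcal A}\|\le c'e^{-\rho t}$, which implies both claims.

(ii) On the range of $\mathcal A$, the spectrum lies in $\operatorname{Re}s<-\rho$. By compactness there is $T$ with $\|\mathcal Ae^{T\mathcal A}\xi\|\le\frac12e^{-\rho T}\|\mathcal A\xi\|$ throughout $\Gamma$. Let $\xi$ be the normal displacement of $x(0)$ from $\Gamma$. Then
$$f(x(0))=\mathcal A\xi+O(\|\xi\|^2),\qquad f(x(T))=\mathcal Ae^{T\mathcal A}\xi+O(\|\xi\|^2),$$
and $\|\mathcal A\xi\|$ is comparable to $\|\xi\|$. Near $\Gamma$, therefore, $\|f\|$ is comparable to the distance from $\Gamma$, and $\|f(x(T))\|\le e^{-\rho T}\|f(x(0))\|$. Iterating proves the claim. ∎

**Lemma 2.** Let $f$ be smooth and forward complete, let $\mathcal U$ be a compact set of equilibria, and let $\gamma>0$. Suppose that at each point of $\mathcal U$ the Jacobian has a real eigenvalue larger than $\gamma$ and no eigenvalue with real part $\gamma$. Then the initial states whose solutions approach $\mathcal U$ form a null set.

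*Proof.* Extend $f$ to a tubular neighborhood of the state space by composing it with the nearest-point projection. On $\mathcal U$ this adds only zero eigenvalues.

At each point of $\mathcal U$, solving Lyapunov equations on the stable and unstable subspaces of $\mathcal A-\gamma I$ gives a symmetric $Q$ with
$$Q(\mathcal A-\gamma I)+(\mathcal A-\gamma I)^\top Q\succ2I.$$
This condition is open in the point and convex in $Q$. A partition of unity therefore gives a smooth solution $Q(x)$ near $\mathcal U$. Testing the inequality on an eigenvector with eigenvalue larger than $\gamma$ shows that $Q(x)$ is positive on some tangent vector. By continuity, this also holds near $\mathcal U$.

For $\delta=y-x$, put $p=\delta^\top Q(x)\delta$. By Taylor's formula there is $r>0$ such that, for $x$ near $\mathcal U$ and $\|\delta\|\le r$,
$$2\delta^\top Q(x)\big(f(y)-f(x)\big)\ge2\gamma p+\|\delta\|^2.\tag{4}$$

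Let $\Omega$ be the closed set of states whose forward solutions stay within distance $\varepsilon$ of $\mathcal U$. Along these solutions, $f$ and $\dot Q$ are $O(\varepsilon)$. For small $\varepsilon$, any two of them satisfy $\dot p\ge2\gamma p$ as long as $\|\delta\|\le r$.

Suppose that $p(0)>0$ and $\|\delta(0)\|<r$. Then $\|\delta\|$ reaches $r$ with $p>0$. At that time the left side of (4) is $O(r\varepsilon)$ and the right side exceeds $r^2$. This is impossible for small $\varepsilon$.

Thus $\Omega$ misses a truncated open cone at each of its points. It has no Lebesgue density point and is null. Every solution approaching $\mathcal U$ lies in $\Omega$ at some integer time, and the flow maps are local diffeomorphisms. The claim follows. ∎

The next lemma is the basis of the construction. For $x\in\mathbb R^n$, define linear forms
$$h_1=x_1,\qquad h_j=2x_j-h_{j-1},\qquad l_j=x_j-h_{j-1}\qquad(2\le j\le n).\tag{5}$$
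Let $K_n$ be the symmetric matrix with $x^\top K_nx=\sum_{j=2}^nl_j(x)^2$. Its kernel is spanned by $\mathbf 1$, and $h_n(\mathbf 1)=1$.

**Lemma 3.** There are a positive definite diagonal matrix $Y_n$ and a number $\mu_n>0$ such that
$$x^\top Y_nK_nx\le-2\|x\|^2+\mu_nh_n(x)^2\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* We use Finsler's lemma: a quadratic form that is negative definite on the kernel of a linear form $h$ becomes negative definite after a large multiple of $h^2$ is subtracted. By this lemma and scaling, it suffices to make $x^\top Y_nK_nx$ negative definite on $\ker h_n$.

For $n=1$ the kernel is trivial, and we take $Y_1=1$. For $n>1$, write $x=(x',x_n)$ and $Y_n=\operatorname{diag}(Y_{n-1},y)$. On $\ker h_n$ one has $x_n=\frac12h_{n-1}(x')$ and $l_n(x)=-x_n$. Since $x^\top Y_nK_nx=\sum_jl_j(x)\,l_j(Y_nx)$, its restriction to this kernel is
$$x'^\top Y_{n-1}K_{n-1}x'+\tfrac12h_{n-1}(x')\,h_{n-1}(Y_{n-1}x')-\tfrac y4h_{n-1}(x')^2.$$
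By induction, the sum of the first two terms is negative definite on $\ker h_{n-1}$. Finsler's lemma makes the whole expression negative definite for large $y$. ∎

## V. A Lower Bound on the Controller Order

Call $J$ *prolate* if each $J_i$ has principal moments $(t_i,\bar J,\bar J)$ with $0<t_i\le\bar J$. These are the inertias of homogeneous prolate spheroids and balls, so the bound uses only physically realizable bodies.

**Theorem 1.** Consider a controller (3) and a nonempty compact set $\Gamma$ of equilibria. Suppose that, for every prolate $J$, the set $\Gamma$ is exponentially stable with some rate $\rho(J)>0$. Suppose also that either

(a) $d<3\alpha(\mathcal G)$, or

(b) the controller is private and some $z_i$ has dimension less than three.

Then there are a constant $c$ and prolate inertias $J^\varepsilon$, with smallest principal moment proportional to $\varepsilon$, such that
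$$\rho(J^\varepsilon)\le c\,\varepsilon\qquad\text{for all small }\varepsilon>0.$$
In particular, no controller satisfying (a) or (b) provides a guaranteed rate.

The proof tunes slender, pairwise nonadjacent bodies to a common high frequency. One combination of their oscillations then receives no damping to leading order.

*Proof.* Fix a point of $\Gamma$. Write $R_i=R_i^*e^{\theta_i^\times}$, and let $\zeta$ be a local coordinate for $z$. The linearization is
$$J\ddot\theta=-D\theta-C\zeta,\qquad\dot\zeta=A\zeta+B\theta.\tag{6}$$
The real matrices $A,B,C,D$ do not depend on $J$. The $3\times3$ block $D_{ij}$ vanishes when $i$ and $j$ are distinct and nonadjacent. The eigenvalues are the zeros of $\det L(s,J)$, where
$$L(s,J)=\begin{bmatrix}s^2J+D&C\\-B&sI-A\end{bmatrix}.$$

*Step 1: $e^\top D_{ii}e>0$ for every $i$ and every unit vector $e\in\mathbb R^3$.*

Let $v\in\mathbb R^{3N}$ have $e$ in block $i$ and zeros elsewhere. Put $J(t)=\bar J(I-vv^\top)+tvv^\top$ and $n=6N+d$. Expanding in an orthonormal basis that contains $v$ gives
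$$\det L(s,J(t))=\bar J^{3N-1}\big(p_0(s)+tp_1(s)\big).$$
Here $p_1$ is monic of degree $n$, the degree of $p_0$ is at most $n-2$, and the coefficient of $s^{n-2}$ in $p_0$ is $e^\top D_{ii}e$.

Suppose that $p_0\equiv0$. Then $L(s,J(0))$ has a polynomial null vector $\xi_0+s\xi_1+\cdots$ with $\xi_0\ne0$. The constant and linear coefficients of $L$ do not involve $J$. Comparing these coefficients shows that, for every $J$, equation (6) has a solution $(\theta,\zeta)$ that is affine in time, with slope $\xi_0$ and initial value $\xi_1$. This contradicts $\ker\mathcal A^2=\ker\mathcal A$ in Lemma 1(i).

Hence $p_0$ has a leading term $as^{n-r}$ with $a\ne0$ and $r\ge2$. As $t\downarrow0$,
$$t^{(n-r)/r}(p_0+tp_1)(t^{-1/r}\sigma)\longrightarrow\sigma^{n-r}(\sigma^r+a)$$
coefficientwise. By Lemma 1(i) and continuity of roots, $\sigma^r+a$ has no root with positive real part. This forces $r=2$ and $a>0$. Thus $e^\top D_{ii}e=a>0$.

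*Step 2: choice of the inertias.*

In case (a), the vectors supported on a maximum independent set form a space of dimension $3\alpha>d$. Some nonzero $\theta$ in this space satisfies $B\theta=0$. Put $\mathcal S=\{i:\theta_i\ne0\}$ and $e_i=\theta_i/\|\theta_i\|$.

In case (b), the $i$th block row $C_i$ of $C$ has rank at most two. Put $\mathcal S=\{i\}$, and choose a unit vector $e_i$ with $e_i^\top C_i=0$.

Let $V$ have one column for each $i\in\mathcal S$, equal to $e_i$ in block $i$ and zero elsewhere. In both cases $V^\top CBV$ is singular. Since $\mathcal S$ is independent, Step 1 gives
$$\Lambda:=V^\top DV=\operatorname{diag}(e_i^\top D_{ii}e_i)_{i\in\mathcal S}\succ0.$$
Therefore
$$J^\varepsilon=\bar J(I-VV^\top)+\varepsilon V\Lambda V^\top$$
is block diagonal, and it is prolate for small $\varepsilon$.

*Step 3: a weakly damped eigenvalue.*

Put $G(s)=D+C(sI-A)^{-1}B$, and complete $V$ to an orthogonal matrix $[V\ V_\perp]$. Define
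$$\Sigma(s)=V^\top GV-V^\top GV_\perp\big(\bar Js^2I+V_\perp^\top GV_\perp\big)^{-1}V_\perp^\top GV.$$
This real rational matrix does not depend on $\varepsilon$, and
$$\Sigma(s)=\Lambda+s^{-1}V^\top CBV+O(s^{-2}).$$
By Schur complementation, a number $s$ outside a fixed disk is an eigenvalue for $J^\varepsilon$ exactly when
$$\det\big(\varepsilon s^2\Lambda+\Sigma(s)\big)=0.\tag{7}$$

Consider
$$F(u,\delta)=\det\frac{\Sigma(u^{-1}+\delta)-(1+u\delta)^2\Lambda}{u}.$$
It extends holomorphically to a neighborhood of $(0,0)$, with real Taylor coefficients and
$$F(0,\delta)=\det(V^\top CBV-2\delta\Lambda).$$
This polynomial is not identically zero, and it vanishes at $\delta=0$.

Choose a small circle about $0$ with no other root of $F(0,\cdot)$ on or inside it. For small $u$, the function $F(u,\cdot)$ has a fixed positive number of roots inside the circle, counted with multiplicity. Their sum is
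$$S(u)=\frac1{2\pi\mathrm i}\oint\delta\,\frac{\partial_\delta F(u,\delta)}{F(u,\delta)}\,d\delta.$$
The function $S$ is holomorphic, is real for real $u$, and vanishes at $0$. Hence $\operatorname{Re}S(\mathrm i\sqrt\varepsilon)=O(\varepsilon)$.

For $u=\mathrm i\sqrt\varepsilon$, at least one of these roots therefore has $\operatorname{Re}\delta\ge-c\varepsilon$. The number $s=u^{-1}+\delta$ satisfies $\varepsilon s^2=-(1+u\delta)^2$, so it solves (7). It is a nonzero eigenvalue with $\operatorname{Re}s\ge-c\varepsilon$. Lemma 1(i) completes the proof. ∎

## VI. Velocity-free Synchronization with One Auxiliary System per Clique

Consider first two scalar masses joined by a spring. In an undamped oscillation they move in opposite directions, and in a rigid motion they move equally. Neither motion can approach the ratio $x_1=2x_2$, whatever the masses. A damper acting on $2x_2-x_1$ therefore detects every mode with a uniform margin. The following design carries this observation over to cliques of rigid bodies.

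Partition the vertices into $q$ cliques. Choose $q-1$ edges, called *links*, that join the cliques into a tree. For a clique $\mathcal C=\{i_1,\dots,i_n\}$, define
$$H_1=R_{i_1},\qquad X_j=R_{i_j}H_{j-1}^\top,\qquad H_j=X_jR_{i_j}\qquad(2\le j\le n).\tag{8}$$

A second-order correction will exclude large motions that dissipate no energy. Give each of the nine entries $y$ of each matrix $X_j-I$ its own polynomial
$$\varphi(y)=\sum_{r=2}^{12N+5}\gamma_ry^r.\tag{9}$$
Let $g_{\mathcal C}$ be the sum of these $9(n-1)$ terms, with $g_{\mathcal C}=0$ for $n=1$. Let $Z(g)$ be the rotation through $2\arctan g$ about the third coordinate axis. The virtual attitude of the clique is
$$\hat H_{\mathcal C}=Z(g_{\mathcal C})H_n.$$

Each clique has one auxiliary state $P_{\mathcal C}\in SO(3)$. Take $k>0$, with $k_0=0$ for Problem 1 and $k_0=k$ for Problem 2. Define
$$U=\sum_{\mathcal C}\sum_{j\ge2}\Psi(X_j)+k\sum_{\text{links }ij}\Psi(R_iR_j^\top)+k_0\Psi(R_1R_d^\top),$$
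$$\Phi=U+\sum_{\mathcal C}\Psi(P_{\mathcal C}\hat H_{\mathcal C}^\top).$$
The controller is
$$\tau_i=-\nabla_{R_i}\Phi,\qquad\dot P_{\mathcal C}=-P_{\mathcal C}(\nabla_{P_{\mathcal C}}\Phi)^\times.\tag{10}$$

It has order $3q$ and bounded torques, and it is a smooth rational function of the measurements and auxiliary states. It is also distributed. One member of $\mathcal C$ integrates $P_{\mathcal C}$ and sends it to the others, all of whom are its neighbors. Only agent 1 uses $R_d$. When all cliques are singletons, (10) is the law of [1], written on $SO(3)$, with common vector weights, $k_P=1$, $k_Q=k$ and $k_1=k_0$.

The equilibria are the critical points of $\Phi$ with $\omega=0$. Let $\Gamma$ consist of those with $\Phi=0$, and let $\mathcal U$ consist of the others. On $\Gamma$, all $R_i$ and $P_{\mathcal C}$ coincide, and in Problem 2 they equal $R_d$.

Using (5) on each clique, define a symmetric matrix $K_0\in\mathbb R^{N\times N}$ and a matrix $B_0\in\mathbb R^{q\times N}$ by
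$$x^\top K_0x=\sum_{\mathcal C}x_{\mathcal C}^\top K_{|\mathcal C|}x_{\mathcal C}+k\sum_{\text{links }ij}(x_i-x_j)^2+k_0x_1^2,\qquad(B_0x)_{\mathcal C}=h_{|\mathcal C|}(x_{\mathcal C}).$$
The kernel of $K_0$ is spanned by $\mathbf 1$ in Problem 1 and is trivial in Problem 2. Let $\lambda$ be its smallest positive eigenvalue.

**Theorem 2.** Let Assumptions 1–2 hold, and consider (1), (10) for either problem. Fix $k>0$ and, in Problem 2, the reference $R_d$. For almost every choice of the coefficients in (9), the following statements hold for all positive definite inertias:

(i) Every solution approaches $\Gamma\cup\mathcal U$.

(ii) Every point of $\mathcal U$ is unstable, and $\Gamma$ is almost globally asymptotically stable.

Moreover, there are $k_*>0$, depending only on $\Delta$, and $c_*>0$, depending only on $\Delta$, $W$ and $\bar J$, such that:

(iii) If $k\le k_*$, then $\Gamma$ has guaranteed rate $c_*\lambda$ for every choice of the coefficients.

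*Proof of (i).* We show that a motion without dissipation would have to satisfy more conditions than it has free parameters. This counting principle is familiar from generic observability [12] and identification [13].

Let $\mathbb F_0$ be the field generated over $\mathbb Q$ by $k$ and the entries of $M$ and, in Problem 2, of $R_d$. Choose all the coefficients in (9) algebraically independent over $\mathbb F_0$. Since $\mathbb F_0$ is countable, this excludes only a null set, which does not depend on $J$.

The energy $E=\frac12\omega^\top J\omega+\Phi$ has compact sublevel sets, and
$$\dot E=-\sum_{\mathcal C}\|\nabla_{P_{\mathcal C}}\Phi\|^2.$$
By LaSalle's principle, it suffices to show that a solution with $\dot E\equiv0$ is an equilibrium.

Along such a solution, each $P_{\mathcal C}$ is constant and $P_{\mathcal C}\hat H_{\mathcal C}^\top$ stays in the finite critical set of $\Psi$. Hence each $\hat H_{\mathcal C}$ is constant. By the chain rule, the auxiliary terms exert no torque. The bodies therefore obey (1) with $\tau_i=-\nabla_{R_i}U$. These equations are polynomial in $(R,\omega)$ and contain none of the coefficients in (9).

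Suppose that an entry $y$ of some $X_j-I$, in a clique $\mathcal C$, has $\dot y(t_0)\ne0$. Let $\varphi$ be its polynomial. Obtain $\mathbb F_1$ from $\mathbb F_0$ by adjoining the coefficients of all the other polynomials. Obtain $\mathbb F_2$ from $\mathbb F_1$ by adjoining the entries of $J$, $\omega(t_0)$, all $R_i(t_0)$, and $\hat H_{\mathcal C}$. A rotation matrix is a rational function of three ratios of quaternion components. Thus
$$\operatorname{trdeg}(\mathbb F_2/\mathbb F_1)\le6N+3N+3N+3=12N+3.\tag{11}$$

Repeated differentiation of the equations of motion shows that all Taylor coefficients of the $R_i(t)$ at $t_0$ lie in $\mathbb F_2$. The same is true of $g_{\mathcal C}(t)$, because
$$Z(g_{\mathcal C})=\hat H_{\mathcal C}H_n^\top,\qquad g=\frac{Z(g)_{21}}{1+Z(g)_{11}}.$$
Subtracting the other terms of $g_{\mathcal C}$ shows that $\varphi(y(t))$ has Taylor coefficients in $\mathbb F_2$.

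Since $\dot y(t_0)\ne0$, the series $y(t)-y(t_0)$ has a compositional inverse over $\mathbb F_2$. The Taylor coefficients of $\varphi$ at $y(t_0)\in\mathbb F_2$ therefore lie in $\mathbb F_2$, and so do its $12N+4$ coefficients $\gamma_r$. These are algebraically independent over $\mathbb F_1$, which contradicts (11).

Hence all $X_j$ are constant. So are $g_{\mathcal C}$ and $H_n$. Reading (8) backwards shows that all attitudes are constant, and the solution is an equilibrium.

*Proof of (ii).* The matrices $X_j$, the relative attitudes on the links, the matrices $P_{\mathcal C}\hat H_{\mathcal C}^\top$, and $R_1$ together define a diffeomorphism of $SO(3)^{N+q}$. Indeed, once the $X_j$ are given, any one attitude in a clique determines the others by (8). The links then determine all attitudes from $R_1$, and the $P_{\mathcal C}$ follow.

In these variables, the terms of $\Phi$ have separate arguments. A point is therefore critical exactly when each argument is critical for $\Psi$. At a point of $\mathcal U$ some argument is a half-turn, so the Hessian $\mathcal H$ of $\Phi$ has a negative eigenvalue.

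In Problem 2 the set $\mathcal U$ is finite. In Problem 1 it is a finite union of orbits under right multiplication of all $R_i$ and $P_{\mathcal C}$ by a common rotation. This action is isometric and preserves $\Phi$. In both cases $\mathcal U$ is compact, and there is $\eta_*>0$ such that every negative eigenvalue of $\mathcal H$ on $\mathcal U$ is at most $-\eta_*$.

At any equilibrium, use exponential coordinates $\xi=(\theta,\zeta)$ for the attitudes and auxiliary states. The eigenvalues of the Jacobian are the values of $s$ at which
$$L(s)=\operatorname{diag}(s^2J,\ sI)+\mathcal H$$
is singular. If $L(s)\xi=0$, the imaginary part of $\xi^*L(s)\xi=0$ gives
$$\operatorname{Im}s\,\big(2\operatorname{Re}s\ \theta^*J\theta+\|\zeta\|^2\big)=0.\tag{12}$$
Thus every eigenvalue with positive real part is real.

On $\mathcal U$, such an eigenvalue exists by the intermediate-value argument of [1]: the matrix $L(0)$ has a negative eigenvalue, whereas $L(s)\succ0$ for large real $s$.

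For $s>0$, the matrix $L(s)-\mathcal H$ is positive definite and has norm at most $s^2\|J\|+s$. If $L(s)$ is singular, Weyl's inequalities show that a negative eigenvalue of $\mathcal H$ has been raised to zero. Hence $s^2\|J\|+s\ge\eta_*$, and the positive eigenvalues are bounded away from zero on $\mathcal U$.

Lemma 2 now shows that the basin of $\mathcal U$ is null. Each limit set is connected, so by (i) every other solution approaches $\Gamma$. Stability of $\Gamma=\{E=0\}$ follows from $\dot E\le0$.

*Proof of (iii).* Each clique has at most $\Delta+1$ members. Assemble the matrices of Lemma 3 into a diagonal matrix $Y\in\mathbb R^{N\times N}$, and put
$$\mu=\max_{n\le\Delta+1}\mu_n,\qquad k_*^{-1}=(2\Delta+1)\max_{n\le\Delta+1}\|Y_n\|.$$
The links and the reference contribute a matrix of norm at most $k(2\Delta+1)$ to $K_0$. For $k\le k_*$, it follows that
$$\operatorname{Re}(x^*YK_0x)\le-\|x\|^2+\mu\|B_0x\|^2,\qquad x\in\mathbb C^N.\tag{13}$$
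The norms of $Y$, $K_0$ and $B_0$ are bounded in terms of $\Delta$. Below, $\kappa_1,\kappa_2,\dots$ denote positive constants that depend only on $\Delta$, $W$ and $\bar J$.

Linearize at a point of $\Gamma$ with common attitude $R_*$. The linearization of (8) is (5), and $g_{\mathcal C}$ vanishes to second order. Rotate all coordinate blocks so that $R_*^\top WR_*=\operatorname{diag}(w_1,w_2,w_3)$. This leaves $\mathcal J$ unchanged. Let $\theta^a$ and $\zeta^a$ collect the $a$th components of the blocks of $\theta$ and $\zeta$. By (2),
$$\xi^\top\mathcal H\xi=\sum_{a=1}^3w_a\Big((\theta^a)^\top K_0\theta^a+\|\zeta^a-B_0\theta^a\|^2\Big).\tag{14}$$

The kernel of the Jacobian is thus the tangent space of $\Gamma$. A Jordan chain at zero would give $\xi_0=(\theta_0,\zeta_0)\ne0$ and $\xi_1$ with
$$\mathcal H\xi_0=0,\qquad\mathcal H\xi_1+(0,\zeta_0)=0.$$
Multiplying the second equation by $\xi_0^\top$ yields $\zeta_0=0$. Then (14) and $B_0\mathbf 1=\mathbf 1$ yield $\theta_0=0$, a contradiction.

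It remains to bound the nonzero eigenvalues $s$. Since $\mathcal H\succeq0$, one has $L(s)\succ0$ for real $s>0$. Together with (12), this gives $\eta:=-\operatorname{Re}s\ge0$. Fix $\eta_0>0$, depending only on $\Delta$, $W$ and $\bar J$, such that
$$\eta_0\le\frac{w_1}2,\qquad\eta_0^2\|Y\|\bar J\le\frac{w_1}2,\qquad\eta_0\bar J<\frac1{\Delta+1}.$$
Only eigenvalues with $\eta\le\eta_0$ need further study.

For these, $\zeta^a=w_a(s+w_a)^{-1}B_0\theta^a$. We may therefore normalize $\|\theta\|=1$ and eliminate $\zeta$:
$$s^2(J\theta)^a+w_aK_0\theta^a+\frac{sw_a}{s+w_a}B_0^\top B_0\theta^a=0,\qquad a=1,2,3.\tag{15}$$
Note that $|s|\le|s+w_a|$, because $\eta\le w_a/2$. Put $b_a=\|B_0\theta^a\|^2$ and $b=b_1+b_2+b_3$.

Multiply (15) by $(Y\theta^a)^*$, sum over $a$, and take real parts. The matrix $(Y\otimes I_3)J$ is symmetric positive definite, and $\operatorname{Re}s^2\le\eta^2$. By (13),
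$$w_1\le\eta^2\|Y\|\bar J+w_3\mu b+w_3\|B_0Y\|\sqrt b.$$
Consequently,
$$b\ge\kappa_1.\tag{16}$$
This is the uniform margin with which the auxiliary systems detect the mode.

*Case 1: $s$ is not real.* Put $m_\theta=\theta^*J\theta\in(0,\bar J]$. Multiplying (15) by $(\theta^a)^*$ and summing gives
$$m_\theta s^2+\sum_aw_a(\theta^a)^*K_0\theta^a+\sum_a\frac{sw_a}{s+w_a}\,b_a=0.$$
The last two sums are bounded, so $m_\theta|s|^2\le\kappa_2$ and $m_\theta|s+w_a|^2\le\kappa_3$. Taking imaginary parts and using (16), we obtain
$$2\eta=\sum_a\frac{w_a^2b_a}{m_\theta|s+w_a|^2}\ge\frac{w_1^2\kappa_1}{\kappa_3}.$$

*Case 2: $s=-\eta$ is real.* Take $\theta$ real. Equation (15) becomes $K\theta=\eta T\theta$, where
$$K=K_0\otimes\operatorname{diag}(w_a),\qquad T=B_0^\top B_0\otimes\operatorname{diag}\Big(\frac{w_a}{w_a-\eta}\Big)-\eta J,\qquad\|T\|\le\kappa_4.$$
Write $\theta=\theta_\parallel+\theta_\perp$, with $\theta_\parallel\in\ker K$ and $\theta_\perp\perp\ker K$. Since $\eta>0$, one has $\theta_\parallel^\top T\theta=0$. Since $B_0\mathbf 1=\mathbf 1$ and $q/N\ge1/(\Delta+1)$,
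$$\theta_\parallel^\top T\theta_\parallel\ge\Big(\frac qN-\eta\bar J\Big)\|\theta_\parallel\|^2,$$
and the coefficient on the right is positive. It follows that $\theta_\perp\ne0$ and
$$\lambda w_1\|\theta_\perp\|^2\le\theta^\top K\theta=\eta\big(\theta_\perp^\top T\theta_\perp-\theta_\parallel^\top T\theta_\parallel\big)\le\eta\kappa_4\|\theta_\perp\|^2.$$
Hence $\eta\ge\lambda w_1/\kappa_4$.

Since $\lambda\le\|K_0\|$ is bounded, there is $c_*>0$ such that all nonzero eigenvalues satisfy $\operatorname{Re}s<-c_*\lambda$, for every $J\in\mathcal J$. Lemma 1(ii) proves (iii). ∎

**Corollary 1.** Let Assumptions 1–2 hold. In either problem, the least order $d_*$ of a controller (3) with a guaranteed rate satisfies
$$3\alpha(\mathcal G)\le d_*\le3\bar\chi(\mathcal G).$$
Thus $d_*=3\alpha(\mathcal G)$ on perfect graphs, and $d_*=3(N-\nu)$ on trees. Among private controllers, the least order is $3N$ on every connected graph. The upper bounds are attained by distributed laws that are also almost globally asymptotically stabilizing.

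*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, apply Theorem 2 to a minimum clique partition and to the partition into singletons. ∎

## VII. Examples

For ten agents, Corollary 1 gives the following exact orders.

| Graph | Private states | Shared states |
|---|---|---|
| Star | 30 | 27 |
| Path or cycle | 30 | 15 |
| Complete graph | 30 | 3 |

On a tree, the optimal partition consists of the edges of a maximum matching and the remaining singletons. The matrix $K_0$ is then the Laplacian with weight $1$ on matched edges and $k$ on the others, grounded at the leader in Problem 2. For $k\le\min\{1,k_*\}$, it dominates the matrix obtained from singletons. The rate that Theorem 2 guarantees for the reduced controller is therefore at least the rate it guarantees for the law of [1] with the same $k$.

## VIII. Conclusion

Among $C^1$ time-invariant controllers with a guaranteed rate, the order $3N$ of [1] cannot be reduced unless auxiliary states are shared. With sharing, the least order on connected perfect graphs is $3\alpha(\mathcal G)$.

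The lower bound does not cover time-varying, hybrid or nonsmooth laws, or adaptive laws whose stable equilibria depend on the inertias. It also relies on arbitrarily small principal moments, and its constant depends on the controller. The exact order remains open when $\alpha<\bar\chi$; for the five-cycle it lies between 6 and 9. We also do not know whether Theorem 2(i) holds without the corrections (9).
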